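\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mc}{\mathcal}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ov}{\overline}
\newcommand{\E}{\mathbb E}

\title{\bf Finite-size corrections and Gaussian fluctuations\\ of correlations in nonlinear recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The participation dimension measures how many directions the activity of a neural population explores. For a nonlinear random recurrent network of $N$ neurons with quenched Gaussian input, Mato, Rigatuso and Torroba obtained its leading term $N(1-s)^2$ by a formal saddle point calculation, where $s$ is the squared effective coupling. We prove this formula in the whole stable phase and determine the next term, which is random: $D_{PR}-N(1-s)^2$ converges, without rescaling, to a Gaussian variable whose mean and variance we give in closed form. More generally, every equilibrium correlator has an asymptotic expansion to all orders in $1/N$, and the traces of powers of the input and output covariance matrices obey a joint central limit theorem. The proof uses a replica representation that retains the Jacobian of the equilibrium equation. The results apply to $\tanh$ and to the sublinear Pad\'e activations. The corrections depend on the nonlinearity through more than $s$, so they are not captured by an equivalent linear network.
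\end{abstract}

\tableofcontents

\section{Introduction}

Much of what is known about the collective activity of a neural population is read from its covariance matrix $C$. A widely used summary is the participation dimension $D_{PR}=(\tr C)^2/\tr C^2$ \cite{gao}. Single cross-covariances are small in a large network, but there are so many of them that they contribute to $D_{PR}$ at leading order.

For linear networks with random couplings, the second moments of $C$ were computed in \cite{dahmen} and its spectrum in \cite{hu}. For nonlinear networks, the dimension was obtained by a cavity method in \cite{clark23}; see also \cite{zhao}. Mato, Rigatuso and Torroba \cite{mrt} studied the equilibria of a network with quenched input. Using replicas and collective fields they found, at leading order,
\begin{equation}\label{eq:old}
D^f_{PR}\approx N(1-s)^2,\qquad s=\lambda^2\av{f'}^2 ,
\end{equation}
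where $f$ is the activation and $\lambda$ the coupling. They later treated colored noise \cite{mrt2}. Shen and Hu \cite{shen} proposed that the whole matrix $C$ is close to that of a linear network. Clark \cite{clark26} derived this by a cavity method, with an error of order one in Frobenius norm, and Wakhloo \cite{wakhloo} gave a diagrammatic derivation.

These nonlinear results concern the term of order $N$ in $D_{PR}$. A Frobenius error of order one, for instance, fixes $\tr C^2$ only up to $O(\sqrt N)$. The derivation of \eqref{eq:old} also assumes self-averaging and a unique equilibrium, and it discards a Jacobian. An analytic understanding of the finite-size corrections is posed as an open problem in \cite{mrt}.

In this paper we solve this problem for the model of \cite{mrt}, for activations with bounded slope, throughout the stable phase $\lambda^2\av{f'^2}<1$. We prove that all equilibrium correlators have complete expansions in $1/N$ (Theorem~\ref{thm:exp}) and that the traces $\tr C^n$ have jointly Gaussian fluctuations of order one (Theorem~\ref{thm:clt}). Our main result, Theorem~\ref{thm:dpr}, sharpens \eqref{eq:old} to
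\begin{equation}
D^f_{PR}-N(1-s)^2\ \longrightarrow\ \mc N(\mu,\sigma^2)\quad\text{in distribution},
\end{equation}
with explicit $\mu$ and $\sigma>0$.

The replicas and collective fields are those of \cite{mrt}. We combine them with the Kac--Rice formula, which was used to count equilibria of such networks in \cite{wainrib,stubenrauch} and, rigorously on the exponential scale, in \cite{touboul}. Here we need it for several replicas and to all orders in $1/N$. To average the Jacobians we use a known duality for real Gaussian matrices \cite{liu,tribe}. The Gaussian limit arises because, at one loop, groups of replicas interact only in pairs. Free energy fluctuations of order one occur similarly in the high temperature Sherrington--Kirkpatrick model \cite{alr}.

Sec.~\ref{sec:model} defines the model and its replica representation. Sec.~\ref{sec:large} develops the expansion and proves the three theorems. Sec.~\ref{sec:appl} gives applications and a comparison with earlier work, and Sec.~\ref{sec:concl} concludes. The appendices contain the construction of the equilibrium, the Laplace expansion, and the evaluation of $\mu$ and $\sigma$.

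\section{Model and replica representation}\label{sec:model}

The currents $\phi\in\mathbb R^N$ obey $\dot\phi=-\phi+Wf(\phi)+\xi$. The variables $W_{ij}\sim\mc N(0,\lambda^2/N)$ and $\xi_i\sim\mc N(0,D)$ are independent and constant in time, with $\lambda,D>0$. The equilibria solve
\begin{equation}\label{eq:eq}
\phi=Wf(\phi)+\xi .
\end{equation}
We make the following assumption on the activation.

\textbf{(A)} The function $f\not\equiv0$ is odd, $f'$ is bounded and H\"older continuous, and $f(x)/x$ is nonincreasing on $x>0$ with limit $0$.

Let $\av\cdot_M$ be the centered Gaussian average with (co)variance $M$, and $\gamma_M$ its density. Put $V(G)=\av{f^2}_G/G$. By (A), $V$ is nonincreasing and tends to $0$, so
\begin{equation}\label{eq:self}
G_0=D+\lambda^2G_0V(G_0)
\end{equation}
has exactly one solution. Our second assumption is the mean-field stability condition \cite{scs,mrt2}.

\textbf{(B)} $\chi:=\lambda^2\av{f'^2}_{G_0}<1$.

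Both assumptions are in force throughout. We divide $\phi$ and $\xi$ by $\sqrt{G_0}$, multiply $W$ by $\sqrt{V(G_0)}$, and replace $f(x)$ by $f(\sqrt{G_0}x)/\sqrt{G_0V(G_0)}$. This does not change $D_{PR}$, $\chi$ or $s=\lambda^2\av{f'}_{G_0}^2$. In the new units $G_0=\av{f^2}_1=1$, while $\lambda^2$ and $D$ become $\ell$ and $1-\ell$, where in terms of the original parameters
\begin{equation}
\ell=1-D/G_0\in(0,1).
\end{equation}
With $H_m$ the monic Hermite polynomials of the standard Gaussian, define
\begin{equation}\label{eq:c}
c_{mn}=\av{H_m f^n}_1,\qquad u=c_{11},\qquad \theta=\tfrac12\ell c_{22}=\ell\av{xff'}_1 .
\end{equation}
Then $0<s=\ell u^2\le\ell$. Also $|\theta|\le\ell$, because $xff'\le f^2$ and $c_{22}\ge-1$. Below, $N$ is large and $c,C$ are positive constants independent of $N$.

\subsection{The stable equilibrium}

Write $\Delta=\operatorname{diag}f'(\phi_i)$. An equilibrium is \emph{stable} if all eigenvalues of $\Delta W$ have real part less than $1$. The event $\mc B=\{\|W\|\le3,\ |\xi|^2\le2N\}$ has probability at least $1-e^{-cN}$. Since $f(x)/x\to0$, on $\mc B$ all equilibria satisfy $|\phi|^2\le CN$.

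A bar denotes an average over the $N$ neurons. Let $\mc A_\delta$ be the set of $\phi$ for which $\ov{x^2}$, $\ov{f^2}$, $\ov{xff'}$ and $\ov{f'^2}$ are within $\delta$ of their values under $\av\cdot_1$. We fix $\delta$ so small that on $\mc A:=\mc A_{2\delta}$
\begin{equation}\label{eq:margin}
\ell\,\ov{f'^2}\le1-\delta,\qquad \ell\,|\ov{xff'}|\le1-3\delta .
\end{equation}

\begin{proposition}\label{prop:eq}
Let $\mathsf n$ be the number of equilibria in $\mc A$. Let $\mc G$ be the event that $\mc B$ holds, that $\mathsf n=1$, and that this equilibrium is stable and is the only stable one in $\mathbb R^N$. Then $\av{(1+\mathsf n)1_{\mc G^c}}_{W,\xi}\le e^{-cN}$.
\end{proposition}

The proof, in Appendix~\ref{app:eq}, uses only \eqref{eq:KR} and Lemmas~\ref{lem:rate} and \ref{lem:jac} below.

We define $\phi(W,\xi)$ to be the stable equilibrium if $\mc B$ holds and there is exactly one, and set $\phi=0$ otherwise. This function is odd in $\xi$. Any other convention on the exceptional event, with moments bounded by powers of $N$, changes the correlators by exponentially small amounts. The covariance matrices, which are functions of $W$, are
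\begin{equation}
C^f_{ij}=\av{f(\phi_i)f(\phi_j)}_\xi,\qquad C^\phi_{ij}=\av{\phi_i\phi_j}_\xi .
\end{equation}

\subsection{Generating function}

Take $k$ replicas $\phi^1,\dots,\phi^k$ with the same $W$ and independent inputs. Let $\Phi$ be the $N\times k$ matrix with these columns, let $x_i\in\mathbb R^k$ be its rows, and put $F=f(\Phi)$. For $x\in\mathbb R^k$ we write $f_a=f(x^a)$ and $f'_a=f'(x^a)$. The generating function, for real sources, is
\begin{equation}
Z_k(J)=\big\langle e^{\sum_i\mc J(x_i)}\big\rangle_{W,\xi},\qquad
\mc J(x)=\sum_{a\le b}\big(J^f_{ab}f_af_b+J^\phi_{ab}x^ax^b\big).
\end{equation}
Introduce the overlap matrix and an unnormalized measure,
\begin{equation}
\rho=\ov{ff^T},\qquad M=(1-\ell)I+\ell\rho,\qquad d\pi(\Phi)=\prod_i\gamma_M(x_i)\,dx_i .
\end{equation}
For every measurable $\mc O\ge0$, a sum over all $k$-tuples of equilibria satisfies the exact identity
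\begin{equation}\label{eq:KR}
\Big\langle\sum_{\Phi}\mc O(\Phi,W)\Big\rangle_{W,\xi}
=\int d\pi(\Phi)\ \E_\Phi\Big[\mc O(\Phi,W)\prod_a|\det(I-\Delta_aW)|\Big].
\end{equation}
Under $\E_\Phi$ the couplings are
\begin{equation}\label{eq:post}
W=W_*+\tilde W\Sigma^{1/2},\qquad W_*=\frac\ell N\Phi M^{-1}F^T,\qquad \Sigma=I-\frac\ell NFM^{-1}F^T,
\end{equation}
where $\tilde W$ has independent $\mc N(0,\ell/N)$ entries.

To see this, apply the area formula at fixed $W$ to each map $\phi^a\mapsto\xi^a=\phi^a-Wf(\phi^a)$. This produces the determinants and the Gaussian densities of the $\xi^a$. For fixed $F$, the density of a row $w$ of $W$ times that of the corresponding inputs is the joint Gaussian density of $w$ and $x=F^Tw+\xi$. The marginal of $x$ is $\gamma_M$, and the conditional law of $w$ is \eqref{eq:post}.

\subsection{Collective fields}

Higher orders in $1/N$ involve more collective variables than $\rho$. We call $Y:\mathbb R^k\to\mathbb R^d$ \emph{admissible} if it has the following properties. It is continuous, with at most quadratic growth. Its components are linearly independent modulo constants. The first of them are the $f_af_b$ with $a\le b$, and every $x^ax^b$ is an affine function of $Y$. Any finite list of continuous functions of quadratic growth can be made affine in an admissible $Y$.

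For such $Y$ we have $d\pi=e^{NS(\ov Y)}\prod_i\gamma_I(x_i)dx_i$, where
\begin{equation}
S(\ov Y)=-\tfrac12\log\det M-\tfrac12\tr\big[(M^{-1}-I)\,\ov{xx^T}\big].
\end{equation}
Put $y_0=\av Y_I$, and let $\mc I(y)=\sup_b\,[b\cdot y-\log\av{e^{b\cdot Y}}_I]$ be the Cram\'er transform.

\begin{lemma}\label{lem:rate}
On every compact set on which $\rho(y)$ is positive semidefinite, $\mc I(y)-S(y)\ge c|y-y_0|^2$. Consequently, for fixed $B$ and all $t\ge0$,
\begin{equation}\label{eq:tail}
\pi\big(\|\Phi\|_F^2\le BN,\ |\ov Y-y_0|\ge t\big)\le N^Ce^{-cNt^2}.
\end{equation}
The constants are uniform when $\ell$ is replaced by any $\ell'\in[0,\ell]$.
\end{lemma}

\begin{proof}
Fix $y$ and $M=M(y)$. The function $\log(\gamma_M/\gamma_I)$ is affine in $Y$ and equals $S(y)$ at $Y=y$. Hence $\mc I(y)-S(y)$ is the Cram\'er transform of $Y$ under $\gamma_M$, evaluated at $y$. These laws have uniformly exponential tails, so on the compact set
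\[
\mc I(y)-S(y)\ge c\,|y-\av Y_{M(y)}|^2 .
\]
It remains to show that the smooth map $y\mapsto y-\av Y_{M(y)}$ vanishes only at $y_0$ and has invertible derivative there.

At a zero, $M=(1-\ell)I+\ell\av{ff^T}_M$. Uniqueness in \eqref{eq:self} gives $M_{aa}=1$. The Hermite expansion of $f$ then gives $|\av{f_af_b}_M|\le|M_{ab}|$, so $M_{ab}=0$ for $a\ne b$ and $y=y_0$. A vector $\dot y$ in the kernel of the derivative satisfies $\dot\rho_{aa}=\theta\dot\rho_{aa}$ and $\dot\rho_{ab}=s\dot\rho_{ab}$ for $a\neq b$. Thus $\dot M=0$, and then $\dot y=0$. The argument is uniform in $\ell'$ by compactness.

For \eqref{eq:tail}, cover the range of $\ov Y$ by $O(N^d)$ compact convex sets $K$ of diameter $O(1/N)$. On each, $NS$ varies by $O(1)$. By Chernoff's bound, the product Gaussian measure gives $\{\ov Y\in K\}$ mass at most $e^{-N\inf_K\mc I}$.
\end{proof}

\section{Large $N$ solution}\label{sec:large}

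\subsection{Effects of the Jacobian}

The factor omitted in \cite{mrt} enters through $\mc D(\Phi)=\E_\Phi\prod_a\det(I-\Delta_aW)$. It is of order one, so it contributes at the same order as the fluctuations around the saddle point.

\begin{lemma}\label{lem:jac}
(i) For each $p$, $\E_\Phi|\det(I-\Delta_aW)|^p$ is bounded uniformly in $N$ and $\Phi\in\mc A^k$. The bound is uniform when $\ell$ is decreased.

(ii) For each $n$ there are an admissible $Y$ and functions $\mc D_j$, smooth near $y_0$, such that $\mc D=\sum_{j<n}N^{-j}\mc D_j(\ov Y)+O(N^{-n})$ uniformly for $\ov Y$ near $y_0$. The first is
\begin{equation}\label{eq:D0}
\mc D_0=\prod_a\det\big(I_k-\ell M^{-1}\ov{xf^Tf'_a}\big)\ \prod_{a<b}\big(1-\ell\,\ov{f'_af'_b}\big)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
We first derive the form of the duality \cite{liu,tribe} that we need. Let $T_1,\dots,T_k$ be real $N\times N$ matrices, and write $\det(I-\tilde WT_a)$ as an integral over Grassmann vectors $\bar\psi^a,\psi^a$. The average over $\tilde W$ produces
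\[
\exp\Big[-\frac\ell N\sum_{a<b}(\bar\psi^a\!\cdot\bar\psi^b)(T_a\psi^a\!\cdot T_b\psi^b)\Big]
=\E_z\exp\sum_{a<b}\big[\bar z_{ab}\,\bar\psi^a\!\cdot\bar\psi^b-z_{ab}\,T_a\psi^a\!\cdot T_b\psi^b\big].
\]
Here $z_{ab}=-z_{ba}=\sqrt{\ell/N}\,\zeta_{ab}$, and the $\zeta_{ab}$, $a<b$, are independent standard complex Gaussians. The remaining Grassmann integral is a Pfaffian $P(z)$. With $\mathbf Z=z\otimes I_N$ and $\mathbf T=\bigoplus_aT_a$,
\begin{equation}\label{eq:dual}
\E\prod_a\det(I-\tilde WT_a)=\E_zP(z),\qquad P(0)=1,\qquad P(z)^2=\det(I+\mathbf Z^*\mathbf T^T\mathbf Z\mathbf T).
\end{equation}
Suppose that $\ell\|T_a\|_F^2/N\le1-\delta/2$ for all $a$. The inequality $|\det(I+XX')|\le e^{\|X\|_F\|X'\|_F}$ gives
\begin{equation}\label{eq:Pbound}
|P(z)|\le\exp\Big[(1-\delta/2)\sum_{a<b}|\zeta_{ab}|^2\Big].
\end{equation}
So \eqref{eq:dual} is bounded uniformly in $N$.

Now put $B_a=I-\Delta_aW_*$. When it is invertible,
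\begin{equation}\label{eq:factor}
\det(I-\Delta_aW)=\det B_a\,\det(I-\tilde WT_a),\qquad T_a=\Sigma^{1/2}B_a^{-1}\Delta_a .
\end{equation}

(i) On $\mc A^k$ the matrix $W_*$ has bounded norm and rank at most $k$. Replace it by $\varepsilon W_*$, with $|\varepsilon|$ so small that $\|B_a-I\|\le1/2$. Then $\det B_a$ and $\|T_a\|$ are bounded, and $T_a-\Delta_a$ has rank at most $2k$. By \eqref{eq:margin}, $\ell\|T_a\|_F^2/N\le1-\delta/2$. Applying \eqref{eq:Pbound} to repeated copies of $T_a$ bounds every even moment of \eqref{eq:factor}. The determinant is a polynomial of degree at most $k$ in $\varepsilon$, so interpolation at $k+1$ small values gives the bound at $\varepsilon=1$.

(ii) Sylvester's identity shows that $\det B_a$ is the $a$-th determinant in \eqref{eq:D0}. At $y_0$ it equals $(1-\theta)(1-s)^{k-1}\neq0$. Near $y_0$, therefore,
\begin{equation}\label{eq:wood}
B_a^{-1}=I+\frac\ell N\Delta_a\Phi\big(I_k-\ell M^{-1}\ov{fx^Tf'_a}\big)^{-1}M^{-1}F^T
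\end{equation}
is bounded and \eqref{eq:Pbound} applies. The region $|\zeta|>\log N$ contributes less than any power of $N$.

In the remaining region write $P=\exp[\frac12\tr\log(I+X)]$ with $X=\mathbf Z^*\mathbf T^T\mathbf Z\mathbf T$. We have
\[
\tfrac12\tr X=\sum_{a<b}|\zeta_{ab}|^2\,\ell N^{-1}\tr(T_a^TT_b).
\]
Moreover $\tr X^j$ is $N^{1-j}$ times a polynomial in $\zeta,\bar\zeta$, whose coefficients are normalized traces of words in the matrices $T_a^TT_b$. Expand the exponential of the terms with $j\ge2$ and integrate over $\zeta$. The result is an expansion in $1/N$ with leading term $\prod_{a<b}[1-\ell N^{-1}\tr T_a^TT_b]^{-1}$. Each coefficient is a smooth function of finitely many such traces.

Finally $T_a^TT_b=\Delta_aB_a^{-T}\Sigma B_b^{-1}\Delta_b$. By \eqref{eq:post} and \eqref{eq:wood}, the normalized trace of a word equals the average of the corresponding monomial in the $f'_a$, plus $N^{-1}$ times a smooth function of finitely many further averages. Each of these is the average of a monomial in the $f'_a$ times two factors taken from $x$ or $f$. All these functions have at most quadratic growth, and we include them in $Y$.
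\end{proof}

\subsection{The $1/N$ expansion to all orders}

For symmetric $k\times k$ matrices $\rho$ and $\eta$, define the effective action
\begin{equation}\label{eq:action}
\mc S(\rho,\eta)=\log\big\langle e^{\mc J(x)+\frac12f^T\eta f}\big\rangle_{M}-\tfrac12\tr\eta\rho,\qquad M=(1-\ell)I+\ell\rho .
\end{equation}
Let $\nu$ be the probability measure proportional to $e^{\mc J+\frac12f^T\eta f}\gamma_M$. The saddle point equations are
\begin{equation}\label{eq:saddle}
\rho=\nu(ff^T),\qquad \eta=\ell\,\nu\big(M^{-1}xx^TM^{-1}-M^{-1}\big).
\end{equation}
The Hessian $\mc S''$ is taken in the variables $\rho_{ab}$, $a\le b$, and their conjugates $\eta_{aa}/2$ and $\eta_{ab}$, $a<b$. For $J=0$ the point $(I,0)$ is a saddle, with $|\det\mc S''|=(1-\theta)^{2k}(1-s)^{k(k-1)}$. So for small $J$ there is a unique saddle near it. At this saddle we set
\begin{equation}\label{eq:Lambda}
\Lambda_0(J)=\mc S,\qquad \Lambda_1(J)=-\tfrac12\log|\det\mc S''|+\log\mc D_0 ,
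\end{equation}
where the bars in \eqref{eq:D0} are replaced by averages under $\nu$.

\begin{theorem}\label{thm:exp}
Assume (A) and (B).

(i) There are smooth functions $\Lambda_j$ near $J=0$, beginning with \eqref{eq:Lambda}, such that for every $n$ and every partial derivative $\partial$ in $J$, of any order,
\[
\partial\log Z_k(0)=\sum_{j=0}^{n}N^{1-j}\,\partial\Lambda_j(0)+O(N^{-n}).
\]
(ii) Let $P_1,\dots,P_k$ be fixed monomials in finitely many of the $\phi_i$ and $f(\phi_i)$. Then $\Gamma=\av{\av{P_1}_\xi\cdots\av{P_k}_\xi}_W$ has an asymptotic expansion $\sum_{j\ge0}\Gamma_jN^{-j}$. The term $\Gamma_0$ is the value for independent standard Gaussian $\phi_i$.
\end{theorem}

\begin{proof}
Consider the sum of $e^{N\ov{\mc J}}\prod_a\operatorname{sgn}\det(I-\Delta_aW)$ over the tuples of equilibria in $\mc A^k$. A stable equilibrium has positive determinant. Hence, if $\mc G$ holds for every replica, this sum equals the integrand of $Z_k$. Otherwise the two differ by at most $e^{C|J|N}(1+\prod_a\mathsf n_a)$.

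Put $X=\av{\mathsf n1_{\mc G^c}}_\xi\le\av{\mathsf n}_\xi$. The replicas are independent given $W$, so
\[
\Big\langle1_{\mc G_1^c}\prod_a\mathsf n_a\Big\rangle_{W,\xi}
=\big\langle X\av{\mathsf n}_\xi^{k-1}\big\rangle_W
\le\av X_W^{1/2}\big\langle\av{\mathsf n}_\xi^{2k-1}\big\rangle_W^{1/2}.
\]
The first factor is exponentially small by Proposition~\ref{prop:eq}. The second is at most $N^C$, by \eqref{eq:KR} with $2k-1$ replicas and Lemmas~\ref{lem:rate} and \ref{lem:jac}(i). For small $J$ we conclude that
\begin{equation}\label{eq:Zint}
Z_k(J)=\int_{\mc A^k}e^{N\ov{\mc J}}\,\mc D\,d\pi+O(e^{-cN}).
\end{equation}

Fix $n$ and choose $Y$ as in Lemma~\ref{lem:jac}(ii), including also the functions that define $\mc A$. For small $J$, \eqref{eq:tail} restricts the integral to a small ball $|\ov Y-y_0|\le\delta'$, up to an exponentially small error. Inserting the expansion of $\mc D$ and applying Lemma~\ref{lem:laplace} of Appendix~\ref{app:laplace} gives
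\begin{equation}\label{eq:Zexp}
e^{-N\Lambda_0(J)}Z_k(J)=\sum_{j<n}a_j(J)N^{-j}+O(N^{-n}),\qquad a_0=e^{\Lambda_1}.
\end{equation}
The $a_j$ are smooth. The estimate is uniform in a neighborhood of $J=0$, which may depend on $n$.

We may differentiate \eqref{eq:Zexp} at $J=0$. Indeed $|\phi|^2\le CN$, so the derivatives of order $m+1$ of the remainder are $O(N^{m+1})$. A finite difference of step $\varepsilon$ bounds its derivatives of order $m$ by $C(N^{-n}\varepsilon^{-m}+\varepsilon N^{m+1})$. For $\varepsilon=N^{-1-n/(m+1)}$ this is $O(N^{m-n/(m+1)})$, and $n$ is arbitrary. Taking logarithms proves (i).

For (ii), write $\Gamma$ with $k$ replicas and average over the choice of distinct sites. By exchangeability and inclusion--exclusion, $\Gamma$ is the expectation of a polynomial in site averages of functions of polynomial growth. Its coefficients are bounded rational functions of $N$. We repeat the derivation of \eqref{eq:Zexp} at $J=0$ with this polynomial inserted, using the last sentence of Lemma~\ref{lem:laplace}.
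\end{proof}

\subsection{Gaussian fluctuations of the covariance spectrum}

At the saddle point for a source $J$, define the $k\times k$ matrices
\begin{equation}
R=\nu(M^{-1}xf^T),\qquad \mathsf U=\operatorname{diag}\nu(f'_a).
\end{equation}
Let hats denote the same objects for a second source $\hat J$, with any number of replicas. Put
\begin{equation}\label{eq:K}
\begin{split}
\mc K(J,\hat J)={}&-\frac12\log\left|\det\begin{pmatrix}\eta\otimes\hat\eta&\ell R\otimes\hat R-I\\ \ell R^T\otimes\hat R^T-I&\rho\otimes\hat\rho\end{pmatrix}\right|\\
&+\log\frac{\det(I-\ell\,\mathsf U\otimes\hat R)\,\det(I-\ell R\otimes\hat{\mathsf U})}{\det(I-\ell\,\mathsf U\otimes\hat{\mathsf U})}.
\end{split}
\end{equation}
To the trace $\mc T=\tr(C^f)^n$ we associate the operator $\partial_{\mc T}=\partial_{J^f_{12}}\partial_{J^f_{23}}\cdots\partial_{J^f_{1n}}$ on $n$ replicas. For $n=1$ this means $\partial_{J^f_{11}}$, and for $n=2$ it means $\partial^2_{J^f_{12}}$. Traces of $C^\phi$ are treated in the same way, with $J^\phi$.

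\begin{theorem}\label{thm:clt}
Assume (A) and (B). Let $\mc T_1,\dots,\mc T_m$ be traces of powers of $C^f$ or $C^\phi$. Their joint cumulants over $W$ have complete expansions in $1/N$, with
\begin{align*}
\av{\mc T_1}_W&=N\partial_{\mc T_1}\Lambda_0(0)+\partial_{\mc T_1}\Lambda_1(0)+O(N^{-1}),\\
\operatorname{Cov}_W(\mc T_1,\mc T_2)&=\partial_{\mc T_1}\hat\partial_{\mc T_2}\mc K(0,0)+O(N^{-1}).
\end{align*}
All cumulants of order three or more are $O(N^{-1})$. In particular, the variables $\mc T_i-N\partial_{\mc T_i}\Lambda_0(0)$ converge jointly to a Gaussian vector, in distribution and with all moments.
\end{theorem}

\begin{proof}
Give each trace its own group of replicas. A trace is then the $\xi$-average of a product of overlaps along the edges of a cycle. For example,
\[
\tr(C^f)^n=\av{O_{12}O_{23}\cdots O_{n1}}_\xi,\qquad O_{ab}=f(\phi^a)\cdot f(\phi^b).
\]
Each replica is symmetric under $\xi^a\to-\xi^a$. So a product over a subset of the edges has zero mean unless the subset is a union of whole cycles. By the moment--cumulant formula, the joint cumulant of all the edge variables equals the joint cumulant of the traces. The latter is therefore $\partial_{\mc T_1}\cdots\partial_{\mc T_m}\log Z_k(0)$.

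Only sources of the form $J=J_1\oplus\dots\oplus J_m$ are involved. By Theorem~\ref{thm:exp} it suffices to show that
\begin{equation}\label{eq:pairs}
\Lambda_0(J)=\sum_i\Lambda_0(J_i),\qquad \Lambda_1(J)=\sum_i\Lambda_1(J_i)+\sum_{i<j}\mc K(J_i,J_j).
\end{equation}
The direct sum of the saddles of the groups solves \eqref{eq:saddle}, because $\nu$ is then a product of even measures. This proves the first identity.

The action is invariant under a sign change of all replicas in one group, and it is additive on block-diagonal matrices. Hence $\mc S''$ splits into one block for each group and one for each pair of groups. For a pair, let $X$ and $H$ be the off-diagonal blocks of $\rho$ and $\eta$. We have $\partial\gamma_M/\partial M_{ab}=\partial_a\partial_b\gamma_M$ for $a<b$. Together with \eqref{eq:saddle}, this gives the quadratic part of $\mc S$ as
\[
\tfrac12\tr(X^T\eta X\hat\eta)+\ell\tr(X^TRH\hat R^T)-\tr(X^TH)+\tfrac12\tr(H^T\rho H\hat\rho).
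\]
Its determinant yields the first line of \eqref{eq:K}.

In \eqref{eq:D0} the matrix $\nu(M^{-1}xf^Tf'_a)$ is block diagonal. Its block in a group that does not contain $a$ is $\nu(f'_a)\hat R$. Also $\nu(f'_af'_b)=\nu(f'_a)\nu(f'_b)$ for replicas in different groups. These factors yield the second line of \eqref{eq:K}, and \eqref{eq:pairs} follows.
\end{proof}

\subsection{Dimension of participation}

To state the explicit result we abbreviate
\begin{equation}\label{eq:abbr}
\begin{gathered}
r=\frac{\ell}{1-s},\qquad g=\frac{\ell}{2(1-\theta)},\qquad v=c_{04}-1,\qquad w=c_{24}-2c_{22},\\
\alpha=ruc_{31},\qquad\beta=ru(c_{13}-u),
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:Omega}
\begin{split}
\Omega={}&\tfrac12r^3c_{31}^2+\tfrac12r^2c_{22}^2+\tfrac29rc_{13}^2-\tfrac32r^2u^4-ru^2\\
&+g^2\alpha\,(w+gvc_{42})+gru\,\big(gvc_{51}+\tfrac23c_{33}-2c_{31}\big)\\
&+g^2v\alpha\,(3\alpha+2c_{22})+2g\,(3\alpha\beta+\alpha v+\beta c_{22})-\tfrac23gruc_{13}\,(2\alpha+c_{22}).
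\end{split}
\end{equation}
These quantities involve only the one-dimensional Gaussian integrals \eqref{eq:c}.

\begin{theorem}\label{thm:dpr}
Assume (A) and (B), and let $D^f_{PR}=(\tr C^f)^2/\tr(C^f)^2$, with $0/0=0$. Then $D^f_{PR}-N(1-s)^2$ converges to $\mc N(\mu,\sigma^2)$, in distribution and with all moments, where
\begin{align}
\mu&=-2(1-s)^2\,\Omega,\label{eq:mu}\\
\sigma^2&=4s^2(2+4s+s^2)+16s\big(s+\theta+\tfrac23\ell g\,c_{13}c_{31}\big)^2+8\big(s+2s^2+2\ell g\,uc_{31}\big)^2 .\label{eq:sigma}
\end{align}
Moreover $\av{D^f_{PR}}_W=N(1-s)^2+\mu+O(N^{-1})$ and $\operatorname{Var}_WD^f_{PR}=\sigma^2+O(N^{-1})$.
\end{theorem}

\begin{proof}
The leading terms of the two traces are $N$ and $N(1-s)^{-2}$; see \eqref{eq:lead}. Write
\[
\tr C^f=N+\delta_1,\qquad\tr(C^f)^2=N(1-s)^{-2}+\delta_2 .
\]
By Theorem~\ref{thm:clt}, $(\delta_1,\delta_2)$ is asymptotically Gaussian and has bounded moments of all orders. The event $|\delta_1|+|\delta_2|>\sqrt N$ thus has probability smaller than any power of $N$, and $0\le D^f_{PR}\le N$ always. Taylor expansion gives, in every $L^p$,
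\begin{equation}\label{eq:delta}
D^f_{PR}=N(1-s)^2-(1-s)^4\,\delta_*+O(N^{-1}),\qquad \delta_*=\delta_2-2(1-s)^{-2}\delta_1 .
\end{equation}
Up to $O(N^{-1})$, the mean and variance of $\delta_*$ are derivatives of $\Lambda_1$ and $\mc K$. Appendix~\ref{app:loop} evaluates them as $2(1-s)^{-2}\Omega$ and $(1-s)^{-8}\sigma^2$.
\end{proof}

Since $\sigma^2\ge16s^2>0$, no prediction that is independent of the realization of $W$ can have an error smaller than order one.

Theorem~\ref{thm:exp}(ii) gives $\av{(C^f_{11})^2}_W=1+O(N^{-1})$. Subtracting the diagonal from $\tr(C^f)^2$, we also obtain the off-diagonal formula of \cite{mrt} with an error bound:
\begin{equation}
\av{(C^f_{12})^2}_W=\frac1N\,\frac{s(2-s)}{(1-s)^2}+O(N^{-2}).
\end{equation}

\section{Applications}\label{sec:appl}

\subsection{Pad\'e and sigmoidal activations}

Assumption (A) holds for $\tanh$ and for the Pad\'e activations of \cite{mrt},
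\[
f(x)=x\,\big(1+b^2|x|^{2-2p}\big)^{-1/2},\qquad 0\le p<1,\quad b>0 .
\]
For all of these $f'\to0$ at infinity, so (B) holds at any given $\lambda$ once $D$ is large enough. The theorems are thus not restricted to couplings for which \eqref{eq:eq} is a contraction.

The simulations in \cite{mrt} show that the scatter of the mean diagonal covariance decreases roughly as $1/N$. Theorem~\ref{thm:clt} proves this rate, and Appendix~\ref{app:loop} gives the constant:
\begin{equation}\label{eq:varT1}
\lim_{N\to\infty}\operatorname{Var}_W\tr C^f=\frac{\frac49\ell c_{13}^2+2\theta^2}{(1-s)^2(1-\theta)^2}.
\end{equation}
In the original units the right side is multiplied by $G_0^2V(G_0)^2$.

For the ratio $D^f_{PR}/N$, the bias and the scatter are $\mu/N$ and $\sigma/N$ to leading order. The only denominators in $\mu$ and $\sigma$ are $1-s$ and $1-\theta$, and both are at least $D/G_0$. In particular these coefficients stay finite as $\chi\to1$, although our error bounds are not uniform in that limit.

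\subsection{Comparison with linear networks and earlier work}

Substituting $f(x)=x$ in \eqref{eq:mu} and \eqref{eq:sigma} gives
\begin{equation}\label{eq:lin}
\mu=-2s-7s^2,\qquad\sigma^2=16s^2+112s^3+36s^4 .
\end{equation}
As a check, a direct Wick expansion of $C\propto(I-W)^{-1}(I-W)^{-T}$ reproduces $\mu$ through order $s^2$ and $\sigma^2$ through order $s^3$.

At order $N$ the nonlinearity enters only through $s$, in agreement with linear equivalence \cite{shen,clark26,wakhloo}. This is no longer true at order one. At weak coupling,
\begin{equation}
\mu=\big(2u^2-\tfrac49c_{13}^2\big)\,\ell+O(\ell^2).
\end{equation}
For a nearly linear activation $c_{13}\approx3u$, and the leading term is close to $-2s$. For a strongly saturated one, such as $\tanh$ at large $D$, the rescaled $f$ is close to the sign function. Then $c_{13}\approx u$, and the leading term is close to $+\frac{14}9s$. The equivalent linear network can therefore give the wrong sign for the finite-size correction.

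The Jacobian does not appear in $\Lambda_0$, which justifies its omission in the derivation of \eqref{eq:old}. It does appear in $\Lambda_1$ and $\mc K$, and it contributes to both $\mu$ and $\sigma$.

\section{Conclusions}\label{sec:concl}

In the stable phase of a nonlinear random network with quenched input, the equilibrium correlations admit a complete $1/N$ expansion. The participation dimension differs from its mean-field value by a Gaussian variable of order one. The mean and variance of this variable depend on features of the activation that the effective coupling does not record.

We prove nothing for $\chi\ge1$; beyond this threshold mean-field theory predicts chaos instead of equilibrium \cite{mrt2}. The pure power laws also considered in \cite{mrt} have unbounded slope and fall outside (A). We have shown that the stable equilibrium is unique, but not that it attracts every initial condition. It would be interesting to obtain the corresponding corrections for time-dependent noise.

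\appendix

\section{Existence and uniqueness of the stable equilibrium}\label{app:eq}

We prove Proposition~\ref{prop:eq}. Here $k=1$, $\mathsf f=f(\phi)\in\mathbb R^N$ and $A=\Delta W$. Under $\E_\phi$,
\[
A=\frac{\ell}{NM}\,\Delta\phi\,\mathsf f^T+\Delta\tilde W\Sigma^{1/2}.
\]
On $\mc A$ we have $M\ge1-2\delta$. By \eqref{eq:margin}, $|\vartheta|$ is bounded by a constant less than $1$ there, where $\vartheta=\ell\,\ov{xff'}/M$.

\textbf{Step 1: stability.} We claim that for $\phi\in\mc A$, with conditional probability at least $1-e^{-cN}$,
\begin{equation}\label{eq:reg}
A\text{ has spectral radius less than }1,\qquad\|(I-A)^{-1}\|\le C\sqrt N .
\end{equation}
We use successive Gaussian conditioning, as in \cite{bolthausen14}. Fix a unit vector $v_0$, and put $v_j=A^jv_0$ and $n_0=\lfloor\varepsilon N\rfloor$. Apply Gram--Schmidt to $\Sigma^{1/2}v_0,\Sigma^{1/2}v_1,\dots$ to obtain orthonormal vectors $o_0,o_1,\dots$. If a vector lies in the span of its predecessors, choose a new direction by a fixed rule.

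Each $o_j$ is a function of $\tilde Wo_0,\dots,\tilde Wo_{j-1}$. Hence $Z=(\tilde Wo_0,\dots,\tilde Wo_{n_0-1})$ has independent $\mc N(0,\ell/N)$ entries. For $j<n_0$ we have $\tilde W\Sigma^{1/2}v_j=Zb_j$ with $|b_j|\le|v_j|$.

Chevet's inequality gives $\E\|\Delta Z\|\le\sqrt{\ell/N}(\|\Delta\|_F+\|\Delta\|\sqrt{n_0})$. By Gaussian concentration, outside an exponentially small event,
\[
\|\Delta Z\|\le\sqrt{1-\delta}+C\sqrt\varepsilon,\qquad |\mathsf f^T\Delta Z|/\sqrt N\le C\sqrt\varepsilon,
\]
with $C$ independent of $\varepsilon$. Setting $a_j=|\mathsf f\cdot v_j|/\sqrt N$, we get
\[
a_{j+1}\le|\vartheta|a_j+C\sqrt\varepsilon\,|v_j|,\qquad |v_{j+1}|\le Ca_j+\big(\sqrt{1-\delta}+C\sqrt\varepsilon\big)|v_j| .
\]
For small $\varepsilon$ the matrix of this recursion has spectral radius less than $1$. So $|v_j|\le Ce^{-cj}$ for $j\le n_0$. A union bound over the $N$ coordinate vectors $v_0$ gives $\|A^j\|\le C\sqrt Ne^{-cj}$ for $j\le n_0$. In particular $\|A^{n_0}\|\le1/2$, and the Neumann series yields \eqref{eq:reg}.

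Call an equilibrium \emph{regular} if it lies in $\mc A_\delta$ and satisfies \eqref{eq:reg}. By \eqref{eq:KR}, \eqref{eq:tail}, Lemma~\ref{lem:jac}(i) and Cauchy--Schwarz, the expected number of irregular equilibria in $\mc A$ is at most $e^{-cN}$. This holds uniformly when $\ell$ is decreased.

\textbf{Step 2: counting.} Regular equilibria have positive determinant, so
\[
\av{\mathsf n}_{W,\xi}\le\int_{\mc A}\E_\phi\det(I-A)\,d\pi+e^{-cN}=\int_{\mc A}(1-\vartheta)\,d\pi+e^{-cN}.
\]
The equality holds because the determinant is linear in each of its independent rows. The map $\phi\mapsto\phi/\sqrt{M(\phi)}$ has Jacobian $M^{-N/2}(1-\vartheta)$. It preserves rays and, by (A), is strictly increasing along each of them, so it is injective. The last integral is therefore the standard Gaussian measure of the image of $\mc A$. Thus $\av{\mathsf n}_{W,\xi}\le1+e^{-cN}$.

\textbf{Step 3: existence.} For $t\in[0,1]$ consider
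\[
\mc R_t(\phi):=\phi-tWf(\phi)-\sqrt{\frac{1-t^2\ell}{1-\ell}}\;\xi=0 .
\]
This is our model with $\ell$ replaced by $t^2\ell$. Take a grid $t_j=jN^{-m}$, with $m$ a large integer. With probability at least $1-e^{-cN}$ three things hold: $\mc B$ occurs, the solution at $t=0$ lies in $\mc A$, and at each $t_j$ all equilibria in $\mc A$ are regular.

Let $\phi$ be a regular equilibrium at $t_j$. Then $|\mc R_{t_{j+1}}(\phi)|\le CN^{1/2-m}$. The matrix
\[
Q=(I-t_jW\Delta)^{-1}=I+t_jW(I-t_j\Delta W)^{-1}\Delta
\]
has norm at most $C\sqrt N$. The map $\psi\mapsto\psi-Q\mc R_{t_{j+1}}(\psi)$ therefore moves $\phi$ by at most $CN^{1-m}$. On the ball of radius $N^{2-m}$ about $\phi$ its derivative has norm at most $C\sqrt N\,N^{(2-m)\varsigma}\le1/2$, where $\varsigma$ is the H\"older exponent of $f'$. So it has a fixed point in this ball. That point is an equilibrium at $t_{j+1}$. It lies in $\mc A$, and hence is regular.

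By induction, $\mathsf n\ge1$ with probability at least $1-e^{-cN}$. With Step 2 this gives
\[
\av{\mathsf n1_{\mathsf n\ge2}}_{W,\xi}\le2\av{\mathsf n-1_{\mathsf n\ge1}}_{W,\xi}\le e^{-cN}.
\]

\textbf{Step 4: no other stable equilibria.} Fix $\varepsilon>0$. We show that, uniformly for $|\phi|^2\le CN$,
\begin{equation}\label{eq:stabledet}
\E_\phi\big[|\det(I-A)|\,;\ \phi\text{ stable},\ \|W\|\le3\big]\le2e^{2\varepsilon N}.
\end{equation}
First, there are $n$ and $\varepsilon'>0$ with the following property. If a probability measure $\mathfrak m$ on $\{|z|\le C,\ \operatorname{Re}z\le1\}$ has $|\int z^jd\mathfrak m|\le\varepsilon'$ for $1\le j\le n$, then $\int\log|1-z|\,d\mathfrak m\le2\varepsilon$.

Otherwise a weak limit $\mathfrak m$ of counterexamples has all these moments equal to zero. Then $\int\log|\zeta-z|\,d\mathfrak m=\log|\zeta|$ for large $\zeta$, and by harmonicity for all $\operatorname{Re}\zeta>1$. Since $|1-z|\le|1+\varepsilon-z|$ when $\operatorname{Re}z\le1$, the choice $\zeta=1+\varepsilon$ gives a contradiction.

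We apply this to the eigenvalue distribution of $A$. If $\|W\|\le3$ then $\|\tilde W\|\le C$, because $W_*$ and $\Sigma^{-1}$ are bounded. As $A-\Delta\tilde W$ has rank at most two,
\[
N^{-1}\tr A^j=N^{-1}\tr(\Delta\tilde W)^j+O(N^{-1}).
\]
By Wick's formula $\E[\tr(\Delta\tilde W)^j]^2=O(1)$: a nonzero term has at most $j$ distinct directed edges, hence at most $j$ distinct indices. On $\{\|\tilde W\|\le C\}$, the function $N^{-1}\tr(\Delta\tilde W)^j$ has Lipschitz constant $O(N^{-1/2})$ in the Frobenius norm. Apply Gaussian concentration to a Lipschitz extension of it. The event that $\|W\|\le3$ and one of the $n$ moment conditions fails then has probability at most $e^{-cN^2}$. On that event $|\det(I-A)|\le C^N$, so \eqref{eq:stabledet} follows.

Take $\varepsilon$ small compared with $\delta^2$. By \eqref{eq:KR}, \eqref{eq:tail} and \eqref{eq:stabledet}, the probability that $\mc B$ holds and there is a stable equilibrium outside $\mc A$ is at most $e^{-cN}$. Together with Steps 1--3 this proves the proposition. \qed

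\section{Laplace expansion for the collective fields}\label{app:laplace}

Expansions of this type are classical \cite{bolthausen86,albeverio}. We include a proof because we need uniformity in the sources.

\begin{lemma}\label{lem:laplace}
Let $Y$ be admissible, $\delta'$ small, and $a$ smooth on $|y-y_0|\le\delta'$. For small $b\in\mathbb R^d$, the function $S(y)+b\cdot y-\mc I(y)$ has a unique maximizer $y_b$ on this ball, with value $\Lambda(b)$. Uniformly in $b$,
\[
\int_{|\ov Y-y_0|\le\delta'}a(\ov Y)\,e^{Nb\cdot\ov Y}d\pi=e^{N\Lambda(b)}\Big(\sum_{j<n}a_j(b)N^{-j}+O(N^{-n})\Big).
\]
The $a_j$ are smooth, and $a_0=a(y_b)\det(I-\mathsf CS''(y_b))^{-1/2}$ with $\mathsf C=\mc I''(y_b)^{-1}$. An expansion of the same form holds if $a$ is multiplied by a polynomial in site averages of further continuous functions of polynomial growth.
\end{lemma}

\begin{proof}
The function $\mc I$ is smooth near $y_0$. By Lemma~\ref{lem:rate}, $\mc I''-S''$ is positive definite there. So $y_b$ is smooth in $b$, and the function decreases quadratically away from it.

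Tilt $\gamma_I$ by $e^{\nabla\mc I(y_b)\cdot Y}$, so that $Y$ has mean $y_b$ and covariance $\mathsf C$. Put $X=\sqrt N(\ov Y-y_b)$. Since $\nabla\mc I(y_b)=\nabla S(y_b)+b$, the integral is $e^{N\Lambda}$ times the expectation, over the ball and under the tilted product measure, of
\[
a(\ov Y)\exp N\big[S(\ov Y)-S(y_b)-\nabla S(y_b)\cdot(\ov Y-y_b)\big].
\]
By the covering argument of Lemma~\ref{lem:rate}, the region $|X|^2\ge K\log N$ contributes $O(N^{C-cK})$. We take $K$ large and cut off smoothly between $|X|^2=K\log N$ and $2K\log N$. The resulting function $\Psi(X)$ satisfies $\|\partial^m\Psi\|_{L^1}\le C_mN^{C'}$, where $C'$ depends on $K$ but not on $m$. Its Fourier transform therefore has $L^1$ norm $O(N^{C'})$. The part of that norm coming from $|\omega|>N^{1/12}$ is smaller than any power of $N$.

For $|\omega|\le N^{1/12}$, Taylor expansion of the characteristic function gives
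\[
\E e^{i\omega\cdot X}=e^{-\omega^T\mathsf C\omega/2}\Big(1+\sum_{1\le j<m}N^{-j/2}P_j(i\omega)\Big)+O(N^{-m/4}).
\]
Here $P_j$ is a polynomial with the parity of $j$, and its coefficients are smooth in $b$. By Parseval's identity, with $m$ large, we may replace the law of $X$ by the corresponding Edgeworth density.

Now expand $a$ and $S$ about $y_b$. We obtain integrals of polynomials against the weight $\exp[-\frac12X^T(\mathsf C^{-1}-S'')X]$, whose quadratic form is positive definite. The cutoff can thus be removed at a cost $O(N^{-cK})$. The polynomial multiplying $N^{-j/2}$ has the parity of $j$, so only integer powers of $N$ remain.

For the last assertion, adjoin the additional functions to $Y$, discarding linear dependences. On the ball their averages are at most $N^C$, so a smooth cutoff at that scale changes nothing and preserves the bounds on $\Psi$. The expansion of the characteristic function requires only finite moments, and the rest of the proof is unchanged.
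\end{proof}

It remains to identify the first two terms with \eqref{eq:Lambda}. Let $\mathsf P$ be the projection with $\rho=\mathsf Py$. Write $\log(\gamma_{M(\rho)}/\gamma_I)=\Theta(\rho,Y)$ with $\Theta$ affine in $Y$, so that $S(y)=\Theta(\mathsf Py,y)$. Choose $b$ so that $b\cdot Y=\mc J$ up to a constant.

Since $\nabla S=\Theta_y+\mathsf P^T\Theta_\rho$, the tilted measure is $\nu$, with the variables conjugate to $\rho$ equal to $\Theta_\rho$. This condition and $\nu(\mathsf PY)=\rho$ are the equations \eqref{eq:saddle}. The Legendre formula for $\mc I(y_b)$ then shows that the maximum, with the constant restored, equals $\mc S$. Differentiating twice gives
\[
S''=\mathsf Q^T\mathsf H\mathsf Q,\qquad \mc S''=\mathsf Q\mathsf C\mathsf Q^T-\mathsf H^{-1},\qquad
\mathsf Q=\begin{pmatrix}\Theta_{\rho y}\\ \mathsf P\end{pmatrix},\quad
\mathsf H=\begin{pmatrix}0&I\\ I&\Theta_{\rho\rho}\end{pmatrix}.
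\]
As $|\det\mathsf H|=1$, Sylvester's identity yields $\det(I-\mathsf CS'')=|\det\mc S''|$. Taking $a=\mc D_0$ gives $a_0=e^{\Lambda_1}$.

\section{Derivation of the one-loop coefficients}\label{app:loop}

Take $k=2$ and $\mc J=jf_1f_2+t(f_1^2+f_2^2)$. At the origin, $\partial_j^2$ inserts $\tr(C^f)^2$ and $\partial_t$ inserts $2\tr C^f$. The combination $\delta_*$ in \eqref{eq:delta} is therefore generated by $d^2/dj^2$ along the curve
\begin{equation}\label{eq:curve}
t=-\tfrac12j^2(1-s)^{-2}.
\end{equation}

\subsection{Action and saddle point}

Write $M_{aa}=1+2p_a$ and $M_{12}=q$. Absorbing the sources into $\eta$, we have
\[
\mc S=L-\sum_a(\kappa_a-t)\Big(1+\frac{2p_a}\ell\Big)-(h-j)\frac q\ell,\qquad
L=\log\big\langle e^{\kappa_1f_1^2+\kappa_2f_2^2+hf_1f_2}\big\rangle_M .
\]
All Taylor coefficients below follow from the identities
\begin{gather*}
\gamma_M=e^{p_1\partial_1^2+p_2\partial_2^2+q\partial_1\partial_2}\gamma_I,\qquad (M^{-1}x)_a\gamma_M=-\partial_a\gamma_M,\\
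\int f^n(-\partial)^m\gamma_1=c_{mn},\qquad\int f^nf'\,(-\partial)^m\gamma_1=\frac{c_{m+1,n+1}}{n+1}.
\end{gather*}
At $J=0$ the quadratic part of $\mc S$ is $\sum_a(\frac12v\kappa_a^2-p_a\kappa_a/g)+\frac12h^2-qh/r$. The nonzero entries of the symmetric propagator $\Pi=-(\mc S'')^{-1}$ are thus
\[
\Pi_{p_ap_a}=vg^2,\qquad\Pi_{p_a\kappa_a}=g,\qquad\Pi_{qq}=r^2,\qquad\Pi_{qh}=r .
\]
The cubic and quartic parts of $L$ are
\begin{align*}
L_3={}&\sum_a\Big[\tfrac12c_{42}p_a^2\kappa_a+\tfrac12wp_a\kappa_a^2+qhu\big(c_{31}p_a+(c_{13}-u)\kappa_a\big)+\tfrac12h^2(c_{22}p_a+v\kappa_a)\Big]+\dots,\\
L_4={}&\tfrac16c_{31}^2q^3h+\big(\tfrac14c_{22}^2-\tfrac12u^4\big)q^2h^2+\big(\tfrac16c_{13}^2-\tfrac12u^2\big)qh^3\\
&+\sum_a\Big[qhu\big(\tfrac12c_{51}p_a^2+(c_{33}-c_{31}-uc_{22})p_a\kappa_a\big)+\tfrac12h^2\big(\tfrac12c_{42}p_a^2+wp_a\kappa_a\big)\Big]+\dots
\end{align*}
The omitted monomials are $\kappa_a^3$, $h^4$, quartics in the $p_a,\kappa_a$ alone, and quadratics in $(q,h)$ multiplied either by $\kappa_a^2$ or by one diagonal variable from each replica. Given the form of $\Pi$, none of them contributes at order $j^2$.

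Along \eqref{eq:curve} the saddle is symmetric under exchange of the replicas. Up to $O(j^3)$ it is
\[
h=\frac j{1-s},\qquad q=rh,\qquad \kappa_a=\kappa=\big(g\alpha-\tfrac12\big)h^2,\qquad p_a=p=O(j^2).
\]
The value of $p$ will cancel. Since $\partial_t\Lambda_0=\tr\rho$ and $\partial_j\Lambda_0=q/\ell$, we find
\begin{equation}\label{eq:lead}
\partial_t\Lambda_0(0)=2,\qquad\partial_j^2\Lambda_0(0)=(1-s)^{-2}.
\end{equation}

\subsection{The mean}

In this subsection $\delta$ denotes the change from $j=0$, through order $j^2$. Put $e_1=c_{31}p+(c_{13}-u)\kappa$ and $e_2=c_{31}p+(\frac13c_{13}-u)\kappa$. The Hessian contributes $X_1+X_2$ to $\delta\Lambda_1$, where
\begin{align*}
X_1=\tfrac12\tr(\Pi\,\delta L'')={}&g^2v\big[c_{42}\kappa+h^2(ruc_{51}+\tfrac12c_{42})\big]\\
&+2g\big[c_{42}p+w\kappa+h^2\big(ru(c_{33}-c_{31}-uc_{22})+\tfrac12w\big)\big]\\
&+\tfrac12r^2h^2\big[rc_{31}^2+\tfrac12c_{22}^2-u^4\big]\\
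&+r\big[2ue_1+h^2\big(\tfrac12r^2c_{31}^2+rc_{22}^2+\tfrac12c_{13}^2-2ru^4-\tfrac32u^2\big)\big]
\end{align*}
and $X_2=\frac14\tr(\Pi\,\delta L'')^2$. The entries of $\delta L''$ of first order are
\[
L_{p_aq}=h\alpha/r,\qquad L_{p_ah}=h(\alpha+c_{22}),\qquad L_{\kappa_aq}=h\beta/r,\qquad L_{\kappa_ah}=h(\beta+v).
\]
They give
\[
X_2=h^2\big[g^2v\alpha(3\alpha+2c_{22})+2g(3\alpha\beta+\alpha v+\beta c_{22})\big].
\]

For the Jacobian let $E=\nu(M^{-1}xf^Tf'_1)$, which is $\operatorname{diag}(\frac12c_{22},u^2)$ at $j=0$. The same identities give
\begin{align*}
E_{12}&=h\big(\alpha+\tfrac12c_{22}\big),\qquad E_{21}=\tfrac13huc_{13},\\
\delta E_{11}&=\tfrac12c_{42}p+\tfrac14w\kappa+h^2\big[ru\big(\tfrac13c_{33}-\tfrac12uc_{22}\big)+\tfrac18w\big],\\
\delta E_{22}&=u(e_1+e_2)+h^2\big[\tfrac12r^2c_{31}^2+\tfrac12rc_{22}^2+\tfrac16c_{13}^2-ru^4-\tfrac12u^2\big],\\
\delta\nu(f'_1f'_2)&=2ue_2+h^2\big[\tfrac12r^2c_{31}^2+\tfrac14rc_{22}^2+\tfrac1{18}c_{13}^2-ru^4-\tfrac12u^2\big].
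\end{align*}
The two determinants in \eqref{eq:D0} are equal, so
\[
\delta\log\mc D_0=-4g\,\delta E_{11}-2r\,\delta E_{22}-4gr\,E_{12}E_{21}+r\,\delta\nu(f'_1f'_2).
\]

In the sum $X_1+X_2+\delta\log\mc D_0$, the terms in $p$, $e_1$ and $e_2$ cancel. The last two lines of $X_1$, with the terms in $\delta E_{22}$ and $\delta\nu(f'_1f'_2)$, give the first line of \eqref{eq:Omega}. The first two lines of $X_1$, with the term in $\delta E_{11}$, give the second line, because $\kappa+\frac12h^2=g\alpha h^2$. The third line comes from $X_2-4grE_{12}E_{21}$. Hence $\delta\Lambda_1=\Omega h^2$, and $\av{\delta_*}_W\to2(1-s)^{-2}\Omega$.

\subsection{The variance}

By the exchange symmetry, $\rho$, $\eta$ and $R$ are diagonal in the basis $(1,\pm1)$, and $\mathsf U=u_*I$ with $u_*=u+O(j^2)$. To the order needed,
\begin{gather*}
R_{12}=uh,\qquad R_{11}-u_*=\tfrac23c_{13}\big(\kappa+\tfrac12h^2\big)+\tfrac12ruc_{22}h^2,\\
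\eta_{12}=sh,\qquad\eta_{11}=2(\kappa-t),\qquad\rho_{12}=h/(1-s).
\end{gather*}
The eigenvalues of $R$ and of $\omega=\eta\rho$ are therefore
\[
R_\pm=u_*\pm uh+\tfrac12uAh^2,\qquad\omega_\pm=\pm sh+Bh^2,
\]
where
\[
A=rc_{22}+\tfrac43grc_{13}c_{31},\qquad B=\frac s{1-s}+2g\alpha .
\]
Formula \eqref{eq:K} becomes a sum, over the four choices of signs, of
\begin{equation}\label{eq:Kscalar}
\sum_{n\ge1}\frac{\ell^n}n(R^n-u_*^n)(\hat R^n-\hat u_*^n)-\frac12\log\Big[1-\frac{\omega\hat\omega}{(1-\ell R\hat R)^2}\Big].
\end{equation}
Through order $h^2$,
\begin{gather*}
\sum_\pm(R_\pm^n-u_*^n)=nu^n(n-1+A)h^2,\\
\sum_\pm\omega_\pm R_\pm^n=2u^n(ns+B)h^2,\qquad\sum_\pm\omega_\pm^2R_\pm^n=2u^ns^2h^2 .
\end{gather*}
So the coefficient of $h^2\hat h^2$ in $\mc K$ is
\[
\mc K_2=\sum_{n\ge0}(n+1)s^n\big[s(n+A)^2+2(ns+B)^2\big]+\frac{s^4}{(1-s)^4}.
\]
Using $\sum_{n\ge0}(n+1)s^n(n+x)^2=(1-s)^{-4}\big[(2s+(1-s)x)^2+2s\big]$, we obtain
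\[
(1-s)^4\mc K_2=s\big(2s+(1-s)A\big)^2+2\big(2s^2+(1-s)B\big)^2+2s^2+4s^3+s^4=\tfrac14\sigma^2 .
\]
Thus $\operatorname{Var}_W\delta_*\to4(1-s)^{-4}\mc K_2=(1-s)^{-8}\sigma^2$. This completes the proof of Theorem~\ref{thm:dpr}.

Finally take $k=1$ and $\mc J=tf^2$. To first order, $\kappa=t/(1-\theta)$, $R-u_*=\frac23c_{13}\kappa$ and $\omega=2\theta\kappa$. The coefficient of $t\hat t$ in \eqref{eq:Kscalar} is then \eqref{eq:varT1}.

\end{document}
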